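\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Xu}{\bar{\mathcal{X}}_u}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,\,#2\rangle}
\DeclareMathOperator{\SR}{SR}
\DeclareMathOperator{\OCE}{OCE}

\title{Optimized Certainty Equivalent Risk Minimization:\\ A Short Proof of the Convergence Rates, and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupte, Prashanth and Bhat (2026) stated convergence rates for a stochastic gradient method that minimizes the Optimized Certainty Equivalent (OCE) risk, for strongly convex, convex and non-convex objectives. We give a short, self-contained analysis that derives all three cases from a single inequality. The gradient estimate is a convex combination of sample gradients, so it is bounded and only its bias has to be controlled. This proves the strongly convex and convex rates under fewer assumptions. The non-convex assertion is false as stated, for two independent reasons, and we give a counterexample for each. Under the original assumptions we prove the asserted rate for the gradient of the Moreau envelope. The assertion itself follows under two further conditions, neither of which can be omitted. Both hold for unconstrained problems with, for example, the entropic, monotone mean-variance or quartic utility.
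\end{abstract}

\section{Introduction}

A decision maker who cares about rare, large losses needs a criterion other than the expected loss. The Optimized Certainty Equivalent (OCE) of \citet{bt86,bt07} is a family of such criteria, indexed by a utility function. Entropic risk and Conditional Value-at-Risk (CVaR) both belong to it. Minimizing an OCE from samples is harder than minimizing an expectation, because the natural mini-batch gradient is biased.

\citet{gpb} study a projected stochastic gradient (SG) method, OCE-SG, which reduces the bias by drawing $k$ samples at iteration $k$. Their main theorem gives the rate $1/n$ for strongly convex objectives. It gives the rate $1/\sqrt n$ for convex and non-convex objectives, with prefactors that their supplement specifies as containing $\ln n$ and $\ln^2 n$. That theorem is the subject of this paper, and Table~\ref{tab:summary} compares the two treatments.

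\begin{table}[t]
\centering
\small
\caption{Guarantees for OCE-SG after $n$ iterations. Conditions (S) and (B), on smoothness and on the boundary, are stated in Section~\ref{sec:opt}.}
\label{tab:summary}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Case and error measure} & \textbf{Gupte et al.\ (stated)} & \textbf{This paper} \\ \hline
Strongly convex, squared distance & $\mathcal O(1/n)$ & $\mathcal O(1/n)$ \\ \hline
Convex, value gap & $\mathcal O(\ln^2 n/\sqrt n)$ & $\mathcal O(\ln^2 n/\sqrt n)$, sharp \\ \hline
Non-convex, squared gradient & $\mathcal O(\ln^2 n/\sqrt n)$ & false in general \\ \hline
The same, under (S) and (B) & $\mathcal O(\ln^2 n/\sqrt n)$ & $\mathcal O(\ln n/\sqrt n)$ \\ \hline
Non-convex, squared envelope gradient & not treated & $\mathcal O(\ln n/\sqrt n)$ \\ \hline
\end{tabular}
\end{table}

\paragraph{Our contributions.}
The principal contribution is a simpler proof. The original argument obtains the OCE gradient from an implicit function theorem, asserts that the objective is smooth, and bounds two moments of the gradient error. In the strongly convex case it then unrolls two recursions, feeding the first into the second. We use none of these steps. We expand the squared distance from the next iterate to a comparison point. Taking that point to be the minimizer settles the two convex cases, and taking it to be a proximal point settles the third. Three of the original hypotheses are never needed.

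We also correct the non-convex assertion, which cannot be proved in its original form. The iterates can stall on the boundary of the decision set. Even without a boundary, the objective can fail to be smooth, and the squared gradient can then decay as slowly as $n^{-1/4}$. Lastly, we show that the factor $\ln^2 n$ in the convex case is unavoidable in general, and we give conditions under which the logarithms disappear.

\paragraph{Related work.}
The closest work is \citet{gpb}, which contains the only earlier proof of these rates that we know of. We reuse two of its computations and prove them again here: the lower bound in Lemma~\ref{lem:grad}, and the common-sign argument in Lemma~\ref{lem:est}. \citet{levy} used the boundedness of this kind of estimator in distributionally robust optimization. \citet{hu} analyzed a biased SG method with bounded second moments in the same three regimes. Our analysis differs from these two in the following ways: i) we ask for convexity only of the OCE objective, whereas their convex results ask for it of the sampled objectives; ii) in contrast to \citet{levy}, we allow unbounded losses and decision sets; iii) we control the bias of the gradient, whereas they control the bias of the value, and a value bias of order $k^{-1/2}$ does not yield the rate $1/n$.

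The optimization tools are standard. The squared-distance recursion is that of \citet{njls}, the strongly convex induction is a version of the lemma of \citet{chung}, and bounding the iterates through their own maximum is familiar from inexact methods \citep{slb}. Comparison with a proximal point is due to \citet{dd}. It has been applied with biased gradients by \citet{hu} and \citet{elk}. Our proofs do not invoke any theorem from these papers.

\paragraph{Preliminaries.}
Norms are Euclidean, increasing means non-decreasing, $x^+=\max\{x,0\}$, and $\ell_n\triangleq1+\ln n$. We use $\sum_{k\le n}1/k\le\ell_n$ and $\sum_{k\ge1}k^{-3/2}\le3$. The class $\Xu$ consists of the random variables (r.v.s) $X$ such that $u(X-t)$ and $u'(X-t)$ are integrable for all $t\in\R$.

\section{OCE Risk for Unbounded Random Variables}

\begin{assumption}\label{as:u}
The utility $u:\R\to\R$ is convex, increasing and differentiable, and $\inf u'<1<\sup u'$.
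\end{assumption}

In particular, $u'$ is non-negative, increasing and continuous.

\begin{definition}
The OCE risk and the shortfall risk of $X\in\Xu$ are
\[
\OCE_u(X)\triangleq\inf_{t\in\R}\{t+\E[u(X-t)]\},\qquad
\SR(X)\triangleq\min\{t\in\R:\E[u'(X-t)]\le1\}.
\]
\end{definition}

We need just one property of the shortfall risk. It applies in particular to empirical distributions.

\begin{proposition}\label{prop:root}
Under Assumption~\ref{as:u}, $\SR(X)$ exists for every $X\in\Xu$, and $\E[u'(X-\SR(X))]=1$.
\end{proposition}

\section{OCE Risk Optimization}\label{sec:opt}

Let $\T\subseteq\R^d$ be open and convex, and let $\Theta\subseteq\T$ be closed and convex. A decision $\theta$ incurs the loss $F(\theta,\xi)$, where the law of the noise $\xi$ does not depend on $\theta$. The objective is
\[
f(\theta)\triangleq\OCE_u(F(\theta,\xi)),
\]
and $\theta_*$ denotes a minimizer of $f$ over $\Theta$, which is assumed to exist.

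\paragraph{OCE gradient and properties.}
We impose the following conditions on the loss.

\begin{assumption}\label{as:F}
$F(\theta,\xi)\in\Xu$ for all $\theta\in\T$. There are $M,L>0$ such that, almost surely, $F(\cdot,\xi)$ is differentiable on $\T$ with a gradient that is $L$-Lipschitz and has norm at most $M$.
\end{assumption}

Write $t_\theta\triangleq\SR(F(\theta,\xi))$ and $W_\theta\triangleq u'(F(\theta,\xi)-t_\theta)$. Then $W_\theta\ge0$ and $\E[W_\theta]=1$.

\begin{lemma}\label{lem:grad}
Under Assumptions~\ref{as:u} and~\ref{as:F}, $f$ is differentiable with $\nabla f(\theta)=\E[W_\theta\nabla F(\theta,\xi)]$, and
\begin{equation}\label{eq:weak}
f(y)\ge f(\theta)+\ip{\nabla f(\theta)}{y-\theta}-\tfrac L2\norm{y-\theta}^2\qquad\text{for all }\theta,y\in\T.
\end{equation}
\end{lemma}

\begin{remark}
Inequality \eqref{eq:weak} says that $f+\frac L2\norm{\cdot}^2$ is convex. \citet{gpb} conclude from it that $f$ is $L$-smooth, and they use this in all three cases. The conclusion does not follow. If $u(x)=e^x-1$ and $F(\theta,\xi)=\theta\xi$ with $\xi$ a uniform sign, then every $L>0$ is admissible, while $f(\theta)=\ln\cosh\theta$ has $f''(0)=1$.
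\end{remark}

\paragraph{OCE gradient estimator.}
Let $Z_1,\dots,Z_m$ be independent copies of $\xi$, and let $\hat t$ be the shortfall risk of the empirical distribution of $F(\theta,Z_1),\dots,F(\theta,Z_m)$. The estimator is
\[
Q^m_\theta\triangleq\frac1m\sum_{j=1}^m\hat w_j\nabla F(\theta,Z_j),\qquad \hat w_j\triangleq u'(F(\theta,Z_j)-\hat t\,).
\]

\begin{assumption}\label{as:var}
There is $\sigma>0$ with $\operatorname{Var}(W_\theta)\le\sigma^2$ for all $\theta\in\T$.
\end{assumption}

\begin{lemma}\label{lem:est}
Under Assumptions~\ref{as:u}--\ref{as:var}, $\norm{Q^m_\theta}\le M$ almost surely, and $\norm{\E[Q^m_\theta]-\nabla f(\theta)}\le M\sigma/\sqrt m$.
\end{lemma}

\paragraph{SG algorithm for OCE optimization.}
Let $\Pi_\Theta:\R^d\to\Theta$ be a non-expansive projection. The starting point $\theta_0\in\Theta$ is square-integrable and independent of the samples. At iteration $k\ge1$, OCE-SG computes $Q_k\triangleq Q^k_{\theta_{k-1}}$ from $k$ fresh samples and sets
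\[
\theta_k=\Pi_\Theta(\theta_{k-1}-\alpha_kQ_k).
\]
Let $\E_k$ denote expectation given $\theta_0$ and the first $k-1$ batches. All three rates come from the next inequality.

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{as:u}--\ref{as:var} hold, let $y\in\Theta$ be a measurable function of $\theta_{k-1}$, and put $z=\theta_{k-1}-y$. Then
\begin{equation}\label{eq:step}
\E_k\norm{\theta_k-y}^2\le\norm z^2-2\alpha_k\ip{\nabla f(\theta_{k-1})}{z}+\frac{2\alpha_kM\sigma}{\sqrt k}\norm z+\alpha_k^2M^2.
\end{equation}
\end{lemma}

For the non-convex case we use the Moreau envelope
\[
\varphi(\theta)\triangleq\min_{y\in\Theta}\{f(y)+L\norm{y-\theta}^2\}.
\]
By \eqref{eq:weak} the function in braces is strongly convex, so it has a unique minimizer $P(\theta)$, which is continuous in $\theta$. Put $G(\theta)\triangleq2L(\theta-P(\theta))$. This vector is the gradient of $\varphi$ and the usual measure of stationarity for weakly convex problems \citep{dd}, though only its definition is used below. Two conditions relate it to $\nabla f$.
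\begin{itemize}
\item[(S)] $\nabla f$ is $\Lambda$-Lipschitz on $\Theta$ for some $\Lambda<\infty$.
\item[(B)] At each $y\in\Theta$, $-\nabla f(y)$ lies in the tangent cone, the closure of $\{s(x-y):s\ge0,\ x\in\Theta\}$.
\end{itemize}
Condition (B) is automatic when $\Theta=\R^d$. The algorithm does not need to know $\Lambda$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:u}--\ref{as:var} hold, and let $n\ge1$ and $\gamma>0$.

\smallskip\noindent\textbf{Strongly-convex case:} If $f$ is $\mu$-strongly convex on $\Theta$ and $\alpha_k=c/k$ with $c>1/\mu$, then
\[
\E\norm{\theta_n-\theta_*}^2\le\frac{C_1}{n+1},\qquad
C_1=cM^2\Big(c+\frac{\sigma^2}{\mu}\Big)\max\Big\{2,\frac1{\mu c-1}\Big\}.
\]

\noindent\textbf{Convex case:} Let $f$ be convex on $\Theta$ and $\alpha_k=\gamma/\sqrt k$. If $\bar\theta_n$ is the average of $\theta_1,\dots,\theta_n$, or of $\theta_0,\dots,\theta_{n-1}$, then
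\[
\E[f(\bar\theta_n)-f(\theta_*)]\le\frac{C_2}{\sqrt n},\qquad
C_2=\sqrt2\Big(\frac{\E\norm{\theta_0-\theta_*}^2}{\gamma}+\gamma M^2(\ell_{n+1}+2\sigma^2\ell_{n+1}^2)\Big).
\]

\noindent\textbf{Non-convex case:} If $\alpha_k=\gamma/\sqrt k$, then
\[
\E\Big[\min_{1\le k\le n}\norm{G(\theta_{k-1})}^2\Big]\le\frac{C_3}{\sqrt n},\qquad
C_3=8\Big(\frac{\E[f(\theta_0)-f(\theta_*)]}{\gamma}+6M^2\sigma^2+\gamma LM^2\ell_n\Big).
\]
If (S) and (B) hold as well, then
\begin{equation}\label{eq:gradrate}
\E\Big[\min_{1\le k\le n}\norm{\nabla f(\theta_{k-1})}^2\Big]\le\Big(1+\frac{\Lambda}{2L}\Big)^2\frac{C_3}{\sqrt n}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:hyp}
The step sizes of \citet{gpb} correspond to $\gamma=1/L$. Their hypotheses include Assumptions~\ref{as:u}--\ref{as:var}. (Continuity of $\nabla F$ lets one choose their null sets independently of $\theta$, and the existence of $\Pi_\Theta$ forces $\Theta$ to be closed and convex.) They further assume that $u$ is twice differentiable, that $\nabla f(\theta_*)=0$, and that $W_\theta\nabla F(\theta,\xi)$ has bounded variance. The last of these is automatic, since the second moment is at most $M^2(1+\sigma^2)$. So is their requirement that $\E[u'(F(\theta,\xi)-t)]-1$ change sign in $t$, by the proof of Proposition~\ref{prop:root}.
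\end{remark}

\paragraph{Scope of the bounds.}
The remaining three results play no part in the proof of Theorem~\ref{thm:main}. The first shows that the original non-convex assertion, which assumes neither (S) nor (B), is false.

\begin{proposition}\label{prop:false}
Let $\alpha_k=\gamma/\sqrt k$ for any $\gamma>0$. For each statement below, there is a one-dimensional instance that satisfies it together with all the hypotheses in Remark~\ref{rem:hyp}, with $M=L=1$.
\begin{enumerate}
\item[(a)] Condition (S) holds, and $|f'(\theta_k)|=1$ for every $k$.
\item[(b)] $\Theta=\R$, so (B) holds, and the left side of \eqref{eq:gradrate} is at least $c_0n^{-1/4}$ for some $c_0>0$ and all large $n$.
\end{enumerate}
\end{proposition}

Condition (S) can often be read off from the utility.

\begin{proposition}\label{prop:smooth}
Let Assumptions~\ref{as:u} and~\ref{as:F} hold. If $\ln(1+u')$ is $\beta$-Lipschitz, then (S) holds with $\Lambda=L+4\beta M^2$.
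\end{proposition}

This covers the entropic, monotone mean-variance and quartic utilities, and every admissible utility with a Lipschitz derivative. The last result concerns the logarithms.

\begin{proposition}\label{prop:log}
Let Assumptions~\ref{as:u}--\ref{as:var} hold and $\alpha_k=\gamma/\sqrt k$.
\begin{enumerate}
\item[(a)] If $\Theta$ is bounded, then $C_2$ and $C_3$ can be replaced by constants independent of $n$.
\item[(b)] If $\Theta=\R^d$ and (S) holds, then the left side of \eqref{eq:gradrate} is $\mathcal O(1/\sqrt n)$.
\item[(c)] There is a fixed $u$ such that, for each $n\ge2$, some convex instance satisfying the hypotheses in Remark~\ref{rem:hyp} has $M=L=\sigma=1$, $\theta_0=\theta_*$, and
\[
\E[f(\bar\theta_n)-f(\theta_*)]\ge\frac{\ln n}{16\sqrt n}\Big(\frac{\gamma(\ln n-2)}8-1\Big),\qquad\text{where }\bar\theta_n=\frac1n\sum_{k=1}^n\theta_k.
\]
\end{enumerate}
\end{proposition}

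\section{Conclusions}

The rates of OCE-SG rest on three facts: the objective is weakly convex, the gradient estimate is bounded, and its bias is of order $m^{-1/2}$. These give the strongly convex and convex assertions of \citet{gpb} in full, and a corrected form of the non-convex one. Smoothness of the objective matters only when stationarity is measured by the gradient at the iterate itself.

\begin{thebibliography}{99}

\bibitem[Ajalloeian and Stich(2020)]{as}
A.~Ajalloeian and S.~U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

\bibitem[Ben-Tal and Teboulle(1986)]{bt86}
A.~Ben-Tal and M.~Teboulle. Expected utility, penalty functions, and duality in stochastic nonlinear programming. \emph{Management Science}, 32(11):1445--1466, 1986.

\bibitem[Ben-Tal and Teboulle(2007)]{bt07}
A.~Ben-Tal and M.~Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. \emph{Mathematical Finance}, 17(3):449--476, 2007.

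\bibitem[Chung(1954)]{chung}
K.~L. Chung. On a stochastic approximation method. \emph{Annals of Mathematical Statistics}, 25(3):463--483, 1954.

\bibitem[Davis and Drusvyatskiy(2018)]{dd}
D.~Davis and D.~Drusvyatskiy. Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions. arXiv:1802.02988, 2018.

\bibitem[El~Khoury et~al.(2026)]{elk}
F.~El~Khoury, E.~Pauwels, S.~Vaiter and M.~Arbel. On generalization in bilevel least squares with overparameterized neural networks. arXiv:2611.10803, 2026.

\bibitem[Gupte et~al.(2026)]{gpb}
S.~Gupte, Prashanth~L.~A. and S.~P. Bhat. Optimized certainty equivalent risk minimization using samples: algorithms, convergence rates, and applications. arXiv:2608.07113, 2026.

\bibitem[Hoeffding(1963)]{hoeff}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

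\bibitem[Hu et~al.(2020)]{hu}
Y.~Hu, S.~Zhang, X.~Chen and N.~He. Biased stochastic gradient descent for conditional stochastic optimization. arXiv:2002.10790v1, 2020.

\bibitem[Levy et~al.(2020)]{levy}
D.~Levy, Y.~Carmon, J.~C. Duchi and A.~Sidford. Large-scale methods for distributionally robust optimization. arXiv:2010.05893, 2020.

\bibitem[Nemirovski et~al.(2009)]{njls}
A.~Nemirovski, A.~Juditsky, G.~Lan and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19(4):1574--1609, 2009.

\bibitem[Schmidt et~al.(2011)]{slb}
M.~Schmidt, N.~Le~Roux and F.~Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In \emph{Advances in Neural Information Processing Systems 24}, 2011.

\end{thebibliography}

\appendix

\section*{Organization of the supplementary material}

Appendices~\ref{app:lemmas} and~\ref{app:rates} contain the whole proof of Theorem~\ref{thm:main}. Appendix~\ref{app:scope} proves Propositions~\ref{prop:false}--\ref{prop:log}.

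\section{OCE Optimization}\label{app:lemmas}

\subsection{Proof of Proposition~\ref{prop:root}}

The map $t\mapsto\E[u'(X-t)]$ is decreasing, and it is continuous by dominated convergence. By monotone convergence, its limits at $-\infty$ and $+\infty$ are $\sup u'>1$ and $\inf u'<1$. It therefore reaches the level $1$ at a first point. \qed

\subsection{Proof of Lemma~\ref{lem:grad}}

This is the usual envelope argument. Fix $\theta$, suppress $\xi$, and put $g=\E[W_\theta\nabla F(\theta)]$ and $U(y)=t_\theta+\E[u(F(y)-t_\theta)]$. For every $t$, convexity of $u$ gives
\[
u(F(y)-t)\ge u(F(\theta)-t_\theta)+W_\theta\,\big(F(y)-F(\theta)+t_\theta-t\big).
\]
Take expectations and add $t$. Since $\E[W_\theta]=1$, the right side no longer depends on $t$. Taking the infimum over $t$, and then using $W_\theta\ge0$ and the $L$-smoothness of $F$, we get
\[
U(y)\ge f(y)\ge U(\theta)+\E[W_\theta(F(y)-F(\theta))]\ge U(\theta)+\ip g{y-\theta}-\tfrac L2\norm{y-\theta}^2.
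\]
For $\norm{y-\theta}\le1$, the gradient of the integrand of $U$ has norm at most $Mu'(F(\theta)-t_\theta+M)$, which is integrable. Hence $U$ is differentiable at $\theta$ with gradient $g$. Thus $f$ lies between two functions that have value $U(\theta)$ and gradient $g$ at $\theta$, and both claims follow. \qed

\subsection{Proof of Lemma~\ref{lem:est}}

The weights $\hat w_j$ are non-negative, and they average to $1$ by Proposition~\ref{prop:root}. Hence $\norm{Q^m_\theta}\le M$.

Let $w_j=u'(F(\theta,Z_j)-t_\theta)$. These are independent copies of $W_\theta$. As $u'$ is increasing, the differences $w_j-\hat w_j$ are all non-negative if $\hat t\ge t_\theta$, and all non-positive otherwise. Therefore
\begin{equation}\label{eq:sign}
\Big\lVert Q^m_\theta-\frac1m\sum_jw_j\nabla F(\theta,Z_j)\Big\rVert\le\frac Mm\sum_j|w_j-\hat w_j|=M\Big|\frac1m\sum_jw_j-1\Big|.
\end{equation}
The average on the left has mean $\nabla f(\theta)$. The right side has mean at most $M\sigma/\sqrt m$, by the Cauchy--Schwarz inequality. \qed

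\subsection{Proof of Lemma~\ref{lem:step}}

The projection is non-expansive and fixes $y$, so
\[
\norm{\theta_k-y}^2\le\norm z^2-2\alpha_k\ip{Q_k}z+\alpha_k^2\norm{Q_k}^2.
\]
The $k$th batch is independent of the past. Apply $\E_k$ and use Lemma~\ref{lem:est} with $m=k$. \qed

\section{Convergence rates: proof of Theorem~\ref{thm:main}}\label{app:rates}

Put $r_k=\E\norm{\theta_k-\theta_*}^2$ and $\Delta_k=\E[f(\theta_k)-f(\theta_*)]\ge0$. Both are finite, because $\norm{\theta_k-\theta_{k-1}}\le\alpha_kM$ and $\norm{\nabla f}\le M$.

\subsection{Strongly-convex case}

Take $y=\theta_*$ in \eqref{eq:step}. Strong convexity and optimality of $\theta_*$ give
\[
\ip{\nabla f(\theta_{k-1})}z\ge\ip{\nabla f(\theta_*)}z+\mu\norm z^2\ge\mu\norm z^2.
\]
Also $2M\sigma\norm z/\sqrt k\le\mu\norm z^2+M^2\sigma^2/(\mu k)$. With $D=cM^2(c+\sigma^2/\mu)$, it follows that
\[
r_k\le\Big(1-\frac{\mu c}k\Big)r_{k-1}+\frac D{k^2}.
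\]
If $k\le\mu c$, which includes $k=1$, then $r_k\le D/k^2\le2D/(k+1)\le C_1/(k+1)$. If $k>\mu c$, then induction and $D\le(\mu c-1)C_1$ give
\[
r_k\le\frac{(k-\mu c)C_1+D}{k^2}\le\frac{(k-1)C_1}{k^2}\le\frac{C_1}{k+1}.
\]
This is the claim. \qed

\subsection{Convex case}

Take $y=\theta_*$ again. Now $\ip{\nabla f(\theta_{k-1})}z\ge f(\theta_{k-1})-f(\theta_*)$, so
\begin{equation}\label{eq:cvx}
r_k+2\alpha_k\Delta_{k-1}\le r_{k-1}+\frac{2\gamma M\sigma\sqrt{r_{k-1}}+\gamma^2M^2}k.
\end{equation}
Let $R^2=\max_{0\le j\le n+1}r_j$ and $B=r_0+\gamma^2M^2(\ell_{n+1}+2\sigma^2\ell_{n+1}^2)$. Summing \eqref{eq:cvx} gives, for $0\le j\le n+1$,
\[
r_j+2\sum_{k=1}^j\alpha_k\Delta_{k-1}\le r_0+(2\gamma M\sigma R+\gamma^2M^2)\,\ell_{n+1}\le B+\frac{R^2}2.
\]
Choosing $j$ with $r_j=R^2$ shows that $R^2\le2B$. Choosing $j=n+1$ then shows that $\alpha_{n+1}\sum_{k=0}^n\Delta_k\le B$. By Jensen's inequality, either average satisfies
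\[
\E[f(\bar\theta_n)-f(\theta_*)]\le\frac{B\sqrt{n+1}}{\gamma n}\le\frac{C_2}{\sqrt n},
\]
as required. \qed

\subsection{Non-convex case}

Take $y=P(\theta_{k-1})$. By definition, $f(y)+L\norm z^2=\varphi(\theta_{k-1})\le f(\theta_{k-1})$. Together with \eqref{eq:weak}, this gives
\[
\ip{\nabla f(\theta_{k-1})}z\ge f(\theta_{k-1})-f(y)-\tfrac L2\norm z^2\ge\tfrac L2\norm z^2.
\]
Also $2M\sigma\norm z/\sqrt k\le\frac L2\norm z^2+2M^2\sigma^2/(Lk)$. Insert both bounds in \eqref{eq:step}. Since $\varphi(\theta_k)\le f(y)+L\norm{\theta_k-y}^2$ and $G(\theta_{k-1})=2Lz$, we obtain
\begin{equation}\label{eq:ncvx}
\E[\varphi(\theta_k)]+\frac{\alpha_k}8\E\norm{G(\theta_{k-1})}^2\le\E[\varphi(\theta_{k-1})]+\frac{2\gamma M^2\sigma^2}{k^{3/2}}+\frac{\gamma^2LM^2}k.
\end{equation}
Sum over $k\le n$, and use $\varphi(\theta_0)\le f(\theta_0)$ and $\varphi(\theta_n)\ge f(\theta_*)$. The result is $\sum_{k\le n}\alpha_k\E\norm{G(\theta_{k-1})}^2\le\gamma C_3$. As $\sum_{k\le n}\alpha_k\ge\gamma\sqrt n$, the first bound follows.

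For \eqref{eq:gradrate}, let $\theta\in\Theta$ and $y=P(\theta)$. Optimality of $y$ gives $\ip{\nabla f(y)-G(\theta)}v\ge0$ for every $v$ in the tangent cone at $y$. By (B) we may take $v=-\nabla f(y)$, which yields $\norm{\nabla f(y)}\le\norm{G(\theta)}$. By (S),
\[
\norm{\nabla f(\theta)}\le\norm{G(\theta)}+\Lambda\norm{\theta-y}=\Big(1+\frac\Lambda{2L}\Big)\norm{G(\theta)}.
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Scope of the bounds}\label{app:scope}

In the examples, $\Pi_\Theta$ is the nearest-point projection.

\subsection{Proof of Proposition~\ref{prop:false}}

\paragraph{Part (a).}
Let $u(x)=e^x-1$, $F(\theta,\xi)=\cos\theta$, $\T=\R$ and $\Theta=[-\pi/2,2\pi]$. Then $f=\cos$, and the minimizer $\theta_*=\pi$ has $f'(\theta_*)=0$. At $\theta_0=-\pi/2$ the gradient estimate equals $f'(\theta_0)=1$. Every step therefore leaves $\Theta$ to the left and is projected back to $\theta_0$.

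\paragraph{Part (b).}
We build an objective that behaves like $|\theta|^{6/5}$ near $0$, and use the familiar fact that gradient steps overshoot on such a function. Below, $x^{1/5}$ is the real fifth root.

\emph{The instance.} For $j\ge1$ let $p_j=\frac12(\frac23)^j$, so that $\sum_jp_j=1$, and let
\[
b_j(x)=\min\{|x|^{-4/5},16^j\}-\min\{|x|^{-4/5},16^{j-1}\},
\]
with $0^{-4/5}=\infty$. Each $b_j$ is continuous and even, takes values in $[0,16^j]$, and vanishes for $|x|\ge32^{1-j}$. Thus $\int b_j\le64\cdot2^{-j}$. Moreover $\sum_jb_j(x)=|x|^{-4/5}-1$ for $0<|x|\le1$. The function
\[
\psi(x)=e^{-|x|}+\sum_{j\ge1}p_j^{-1}\,b_j(|x|-4j)
\]
is continuous, even, positive and integrable. Put $h(x)=\kappa\int_0^x\psi$, where $1/\kappa=\int_0^\infty\psi$, and let $u'=1+h$. Then $u$ is twice continuously differentiable, and $u'$ has range $(0,2)$.

Let $\xi=(S,X)$, where $S$ is a uniform sign and $X$ is independent of $S$, taking each of the values $\pm4j$ with probability $p_j/2$. Set $F(\theta,\xi)=S(\theta+X)$ on $\Theta=\T=\R$. Assumptions~\ref{as:u}--\ref{as:var} hold with $M=\sigma=1$ and any $L>0$. The loss is symmetric and $h$ is odd and strictly increasing, so $t_\theta=0$. Lemma~\ref{lem:grad} now gives $f'(\theta)=\E[h(\theta+X)]$. This is odd and increasing, so $\theta_*=0$ and $f'(\theta_*)=0$. For $0<|s|\le1$ we have $\E[\psi(s+X)]=|s|^{-4/5}+\mathcal O(1)$. Integrating in $s$ yields
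\begin{equation}\label{eq:holder}
f'(\theta)=5\kappa\,\theta^{1/5}+\mathcal O(|\theta|)\qquad\text{for }|\theta|\le1.
\end{equation}

\emph{The noise.} Let $\zeta_k=Q_k-f'(\theta_{k-1})$. By \eqref{eq:sign}, $|\zeta_k|$ is at most the sum of the deviations of two averages from their means. Given the past, each is an average of $k$ independent r.v.s in $[-2,2]$. By the inequality of \citet{hoeff}, such an average deviates by more than $s$ with probability at most $2e^{-ks^2/8}$. Hence, given the past, $|\zeta_k|>k^{-1/4}$ has probability at most $4e^{-\sqrt k/32}$.

\emph{The oscillation.} Let $\rho_k=(5\kappa\alpha_k/2)^{5/4}$, a constant multiple of $k^{-5/8}$, and let $x_k=\theta_{k-1}/\rho_k$. If $\frac12\le|x_k|\le\frac32$ and $|\zeta_k|\le k^{-1/4}$, then \eqref{eq:holder} gives, uniformly as $k\to\infty$,
\[
x_{k+1}=x_k-2x_k^{1/5}+\mathcal O(k^{-1/8}).
\]
The odd map $x\mapsto2x^{1/5}-x$ is decreasing on $[\frac12,\frac32]$ and sends this interval into $[0.6,1.3]$. So there is an $N$ such that, for $k\ge N$, the two conditions above imply $\frac12\le|x_{k+1}|\le\frac32$. Enlarge $N$ so that $\sum_{k\ge N}4e^{-\sqrt k/32}\le\frac12$.

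Start at $\theta_0=\rho_N+\sum_{k<N}\alpha_k$. With probability $q=2^{-N(N-1)/2}$, every sign $S$ in the first $N-1$ batches is $+1$. In that case $Q_k=1$ for $k<N$, so the iterates decrease to $\theta_{N-1}=\rho_N$, and $x_N=1$. With conditional probability at least $\frac12$, we also have $|\zeta_k|\le k^{-1/4}$ for all $k\ge N$. On this event, $|\theta_{k-1}|\ge\rho_n/2$ whenever $k\le n$ and $n\ge N$. The left side of \eqref{eq:gradrate} is therefore at least $\frac q2f'(\rho_n/2)^2$, which has order $n^{-1/4}$ by \eqref{eq:holder}. \qed

\subsection{Proof of Proposition~\ref{prop:smooth}}

Let $\delta=\norm{y-\theta}$. Since $|F(y,\xi)-F(\theta,\xi)|\le M\delta$, the definition of $\SR$ gives $|t_y-t_\theta|\le M\delta$. The hypothesis on $u'$ then implies $|W_y-W_\theta|\le(e^{2\beta M\delta}-1)(1+W_\theta)$. By Lemma~\ref{lem:grad},
\[
\norm{\nabla f(y)-\nabla f(\theta)}\le L\delta+M\,\E|W_y-W_\theta|\le L\delta+2M(e^{2\beta M\delta}-1).
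\]
Apply this on $N$ equal pieces of the segment from $\theta$ to $y$, add the results, and let $N\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:log}}

\paragraph{Part (a).}
If $0\le a_k\le A$ for all $k$, summation by parts gives $\sum_{k\le N}(a_{k-1}-a_k)/\alpha_k\le A/\alpha_N$. When $\Theta$ is bounded, this applies to $a_k=r_k$ and to $a_k=\E[\varphi(\theta_k)]-f(\theta_*)$. Divide \eqref{eq:cvx} and \eqref{eq:ncvx} by $\alpha_k$ before summing. The error terms become $\mathcal O(k^{-1/2})$. Hence $\sum_{k\le N}\Delta_{k-1}$ and $\sum_{k\le N}\E\norm{G(\theta_{k-1})}^2$ are $\mathcal O(\sqrt N)$ in the respective cases, and we conclude as before.

\paragraph{Part (b).}
We use the descent argument for biased gradients, as in \citet{as}. Let $\zeta_k=Q_k-\nabla f(\theta_{k-1})$. By \eqref{eq:sign} and $\E\norm{W_\theta\nabla F(\theta,\xi)}^2\le M^2(1+\sigma^2)$, we have $\E\norm{\zeta_k}^2\le2M^2(1+2\sigma^2)/k$. Condition (S) gives
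\begin{align*}
f(\theta_k)-f(\theta_{k-1})&\le-\alpha_k\ip{\nabla f(\theta_{k-1})}{Q_k}+\tfrac12\Lambda\alpha_k^2\norm{Q_k}^2\\
&\le\tfrac12\alpha_k\big(-\norm{\nabla f(\theta_{k-1})}^2+\norm{\zeta_k}^2+(\Lambda\alpha_k-1)^+M^2\big).
\end{align*}
The last term vanishes for large $k$, and $\sum_k\alpha_k/k<\infty$. Since $f$ is bounded below, it follows that $\sum_{k\ge1}\alpha_k\E\norm{\nabla f(\theta_{k-1})}^2<\infty$. Now use $\sum_{k\le n}\alpha_k\ge\gamma\sqrt n$.

\paragraph{Part (c).}
We adapt the Bernoulli losses that \citet{levy} use to show that the bias of empirical CVaR has order $m^{-1/2}$. Let $u'(x)=1+\sin(\pi x/2)$ on $[-1,1]$, with $u'=0$ to the left and $u'=2$ to the right. Let $\Theta=[0,\infty)$, $\T=(-1,\infty)$ and $\theta_0=0$. With $\xi$ uniform on $\{0,1\}$, put
\[
F(\theta,0)=-3-\theta,\qquad F(\theta,1)=\varepsilon\sqrt{1+\theta^2},\qquad\varepsilon=\frac{\ln n}{16\sqrt n}.
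\]
The two losses differ by more than $2$, so a positive weight on outcome $0$ would force weight $2$ on outcome $1$. Since $\E[W_\theta]=1$, it follows that $W_\theta=2\xi$. By Lemma~\ref{lem:grad},
\[
f(\theta)-f(0)=\varepsilon\big(\sqrt{1+\theta^2}-1\big)\ge\varepsilon(\theta-1).
\]
So $f$ is convex, $\theta_*=0$ and $f'(\theta_*)=0$.

Suppose batch $k$ contains $N_k$ ones, and put $S_k=k-2N_k$. Each empirical weight is at most $2$, so the zeros carry at least the fraction $S_k^+/k$ of the total weight. Hence $Q_k\le\varepsilon-S_k^+/k$. The r.v.\ $S_k$ is a sum of $k$ uniform signs, so $\E[S_k^2]=k$ and $\E[S_k^4]\le3k^2$. H\"older's inequality gives $\E|S_k|\ge\sqrt{k/3}$, and so $\E[S_k^+]\ge\sqrt k/4$. Projection onto $[0,\infty)$ can only increase a point. Therefore, for $1\le k\le n$,
\[
\E[\theta_k]\ge\gamma\sum_{j=1}^k\Big(\frac1{4j}-\frac\varepsilon{\sqrt j}\Big)\ge\gamma\Big(\frac{\ln k}4-\frac{\ln n}8\Big).
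\]
Averaging and using $\ln n!\ge n\ln n-n$ gives $\E[\bar\theta_n]\ge\gamma(\ln n-2)/8$. The lower bound on $f$ above completes the proof. \qed

\end{document}
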